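\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf A}
\newcommand{\sT}{\mathsf T}

\begin{document}

\title{Minimax Estimation of the Frequency-Specific Spectral Ratio for Stationary Processes of Arbitrary Dimension
\footnote{AMS subject classification. Primary: 62M15. Secondary: 62C20, 62G20.}
\footnote{Keywords and phrases: high-dimensional time series, spectral matrix, quadratic functional, minimax rate.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The frequency-specific spectral ratio (FS-ratio) is the share of the integrated squared Frobenius norm of a spectral matrix that falls in a given band. Sundararajan, Frostig and Ombao introduced it to compare series of unequal dimensions and proved that its plug-in estimate is consistent in fixed dimension. That estimate can be inconsistent when the dimension grows. We construct a statistic whose root mean squared error, from $T$ observations of a series with spectral smoothness $s>0$ and effective rank $r$, is at most a constant times
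$(rT)^{-1/2}+T^{-\min\{2s,\,4s/(4s+1)\}}$.
The constant does not depend on the dimension, which is unrestricted, and the series need not be Gaussian. A matching lower bound holds for every dimension, rank and smoothness. For $s>1/4$ we also obtain a central limit theorem and confidence intervals that are valid along arbitrary sequences of dimensions.
\end{abstract}

\section{Introduction}

Multichannel brain recordings are often reduced, epoch by epoch, to a set of latent stationary sources, and the number of sources differs between epochs. A comparison of epochs then needs a spectral summary that has the same meaning in every dimension. For a zero-mean stationary series $Y_t\in\mathbb R^d$ with spectral matrix $f$, and a band $0<a<b<\pi$, Sundararajan, Frostig and Ombao (2019) proposed the FS-ratio
\begin{equation}\label{e:R}
R=\frac1Q\int_a^b\|f(\omega)\|_F^2\,d\omega,\qquad Q=\int_0^\pi\|f(\omega)\|_F^2\,d\omega .
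\end{equation}
Their statistic $\widehat R$ replaces $f$ by a smoothed periodogram. Their main result, Theorem 2.3, says that $\widehat R\to R$ in probability for a fixed series with weighted summable cumulants of all orders. They leave the limit distribution and confidence limits open. Although $R$ is comparable across dimensions, the accuracy of $\widehat R$ is not: in Example 2.1 below, $d=T$ and $\widehat R$ converges to the wrong value. The aim of this paper is to find how well $R$ can be estimated when $d$ is arbitrary.

Much is known when the spectrum is fixed. Taniguchi, Puri and Kondo (1996) prove root-$T$ normality for integral functionals of a spectral matrix, and McElroy and Roy (2022) study the integrated squared Frobenius norm. Van Delft and Dette (2022, 2024) give pivotal inference for band integrals and their ratios in Hilbert spaces, under weak moment conditions. In these settings $\tr f/\|f\|_F$ does not change with $T$, whereas here it may be as large as $\sqrt d$. For growing dimension, Chang, Jiang, McElroy and Shao (2022) and Krampe and Paparoditis (2022) develop simultaneous inference for entries of the spectral matrix and for coherences, which is a different target from \eqref{e:R}.

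Squared norms in high dimension are usually estimated from inner products of distinct observations; see Chen, Zhang and Zhong (2010) for independent data. Under serial dependence, Wang and Shao (2020) discard pairs that are close in time, and Wang, Zhou, Liu and Feng (2026) use differenced observations to estimate traces of products of autocovariances. Separation in time cannot by itself handle arbitrary $d$. For $d$ independent copies of a scalar series, the unwanted term $(EY_t^\top Y_u)^2$ grows like $d^2$ whenever the correlation at lag $t-u$ is nonzero, while $Q$ grows like $d$. We cancel this term exactly, by subtracting from each inner product a time-shifted copy of it.

We prove that the resulting statistic (i) satisfies a risk bound that is free of $d$, (ii) is minimax optimal up to a constant for every dimension, effective rank and smoothness, and (iii) for $s>1/4$ is asymptotically normal and yields confidence intervals, however $d$ varies with $T$. To our knowledge these are the first such results for this functional. Several ingredients are borrowed. The exponent $4s/(4s+1)$ goes back to Bickel and Ritov (1988) for scalar densities, and projection kernels are used as in Laurent (1996). Our lower bound combines the usual random bumps with the cycle calculation for a hidden matching of Wu, Xu and Yu (2020), K and Nazer (2022) and Elimelech and Huleihel (2023). The intervals use the $t$-statistic method of Ibragimov and M\"uller (2010).

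Section \ref{s:method} defines the statistic and states the results, and Section \ref{s:conc} discusses their limits. All proofs are in the Appendix.

\section{Methodology}\label{s:method}

We work with a single epoch $Y_1,\dots,Y_T$, $T\ge8$, and return to pairs of epochs in Theorem \ref{t:ci}. The Fourier coefficients of a matrix function $u$ are defined by $u(\omega)=\sum_hu_he^{-ih\omega}$, so that $2\pi f_h=EY_{t+h}Y_t^\top$.

\subsection{The differenced FS-ratio statistic}

Let $n=\lfloor T/4\rfloor$, and take the discrete Fourier transforms of four consecutive blocks,
\[
J_j(\lambda)=\frac1{\sqrt{2\pi n}}\sum_{t=1}^nY_{(j-1)n+t}\,e^{-it\lambda},\qquad j=1,\dots,4 .
\]
The data enter only through the scalar field
\begin{equation}\label{e:D}
D(\lambda,\mu)=J_2(\mu)^*J_1(\lambda)-J_4(\mu)^*J_3(\lambda).
\end{equation}
By stationarity $ED(\lambda,\mu)=0$ exactly. The leading term of $\frac12E|D(\lambda,\mu)|^2$ is $\tr\{f(\lambda)f(\mu)\}$, which we want on the diagonal $\lambda=\mu$.

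Cut each of $(0,a)$, $(a,b)$ and $(b,\pi)$ into $L$ equal cells. Let $P$ be the orthogonal projection of $L^2(0,\pi)$ onto the functions that are polynomials of degree less than $\ell$ on every cell. Its kernel is $P(\lambda,\mu)=\sum_{I}\sum_{k<\ell}p_{I,k}(\lambda)p_{I,k}(\mu)$, where the $p_{I,k}$ are the orthonormal Legendre polynomials of the cell $I$, extended by zero. For a weight $w$ that is constant on each of the three intervals, put
\[
S(w)=\frac12\int_0^\pi\!\!\int_0^\pi w(\lambda)P(\lambda,\mu)\,|D(\lambda,\mu)|^2\,d\lambda\,d\mu .
\]
The \emph{differenced FS-ratio statistic} $\widetilde R$ is the point of $[0,1]$ nearest to $S(1_{(a,b)})/S(1)$, with $\widetilde R=0$ if $S(1)\le0$. The following example shows why the plug-in statistic has to be replaced.

\medskip\noindent\textbf{Example 2.1.}
Let $\phi\ne0$ be smooth, even and supported in $a<|\omega|<b$, with $|\phi|\le1/2$. Let $Y_t$ have an even number $d$ of independent Gaussian coordinates, half with spectral density $(1+\phi)/(2\pi)$ and half with $(1-\phi)/(2\pi)$. With $\Delta=\int_a^b\phi^2$,
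\[
R=\frac{b-a+\Delta}{\pi+\Delta}>\frac{b-a}{\pi}.
\]
The plug-in statistic uses $\hat f(\omega)=\sum_jk_j(\omega)J(\omega_j)J(\omega_j)^*$. Here $J$ is the transform of the whole sample, the $\omega_j$ are the Fourier frequencies, and $k_j(\omega)=(Th_T)^{-1}\mathcal K((\omega-\omega_j)/h_T)$ for a compactly supported Lipschitz density $\mathcal K$, with $h_T\to0$ and $Th_T\to\infty$. Thus $\|\hat f\|_F^2=\sum_{j,l}k_jk_l|J(\omega_j)^*J(\omega_l)|^2$. Since $EY_t^\top Y_u=d\,1_{t=u}$, the variable $J(\omega_j)^*J(\omega_l)$ has mean $d\,1_{j=l}/(2\pi)$. By independence its variance is $O(d)$. Also $\sum_jk_j=O(1)$. For any fixed interval $I\subset[-\pi,\pi]$, the triangle inequality therefore gives
\[
\Big(\int_I\|\hat f\|_F^2\Big)^{1/2}=\frac d{2\pi}\Big(\int_I\sum_jk_j^2\Big)^{1/2}+O_P(\sqrt d),
\qquad \int_I\sum_jk_j^2\sim\frac{|I|\int\mathcal K^2}{2\pi Th_T}.
\]
Hence $\widehat R\to(b-a)/\pi\ne R$ in probability whenever $d/(Th_T)\to\infty$. This includes $d=T$, for every such bandwidth. For $d=T$ and any $\rho<1$, Theorem \ref{t:upper} gives $\widetilde R-R=O_P(T^{-\rho})$ with suitable $\ell$ and $L$.

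\subsubsection{Theoretical properties of the differenced statistic}

\begin{assumption}[order $p$]\label{a:1}
$Y_t=\sum_{h\in\mathbb Z}A_h\eps_{t-h}$, where the $A_h$ are real $d\times m$ matrices with $\sum_h\|A_h\|_F^2<\infty$. The series $\eps_t\in\mathbb R^m$ has mean zero, and its moments up to order $p$ are finite and invariant under time shifts. Index its entries by pairs $\alpha=(\text{time},\text{coordinate})$ and write $\kappa$ for their joint cumulants. Then
\[
\sup_{\alpha_1}\sum_{\alpha_2,\dots,\alpha_k}|\kappa(\alpha_1,\dots,\alpha_k)|\le B_k,\qquad 2\le k\le p .
\]
\end{assumption}

Put $A(\omega)=\sum_hA_he^{-ih\omega}$ and $g=AA^*/(2\pi)$. Then $f\preceq B_2g$, and $f=g$ if the entries of $\eps$ are uncorrelated with unit variance.

\begin{assumption}\label{a:2}
$0<Q<\infty$, and for some $s>0$, $M\ge1$, $r\ge1$ and almost all $\omega$,
\[
\sum_h(1+|h|)^{2s}\|f_h\|_F^2\le M^2Q,\qquad \|g(\omega)\|_F^2\le M^2Q,\qquad \|g(\omega)\|_{\op}^2\le M^2Q/r .
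\]
\end{assumption}

\noindent\textbf{Remark 2.2.}
(a) A fixed series with $Q>0$ that obeys the cumulant condition of Sundararajan, Frostig and Ombao satisfies both assumptions, with $\eps=Y$, $A=I$, every $p$, $s=2$ and $r=1$. So Theorem \ref{t:upper} covers every series that their theorem covers, including nonlinear ones.

(b) We may take $g=f$ for every Gaussian series, with $A=(2\pi f)^{1/2}$ and standard normal $\eps$. The same holds for linear processes whose innovations have independent standardized entries with bounded $p$th moments. Assumption \ref{a:2} then asks that $f$ be bounded and smooth relative to its own size. There is no sparsity condition, and no further condition on $\tr f$ or on the small eigenvalues.

(c) The last inequality in Assumption \ref{a:2} is automatic for $r=1$. We call $r$ the effective rank. One can take $r=d$ if $g=f$ and the eigenvalues of $f$ lie between two positive constants.

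\medskip
Throughout, $\ell\ge s$ is a fixed integer and
\[
\rho=\min\Big\{2s,\frac{4s}{4s+1}\Big\}.
\]

\begin{theorem}\label{t:upper}
Let Assumption \ref{a:1} hold with $p=8$, let Assumption \ref{a:2} hold, and let $n^{\rho/(2s)}\le L\le n$. Then
\[
\{E(\widetilde R-R)^2\}^{1/2}\le C\Big\{\frac1{\sqrt{rT}}+\frac{\sqrt L}{T}+T^{-\rho}\Big\},
\]
where $C$ depends only on $a,b,s,\ell,M,B_2,\dots,B_8$. In particular, $L=\lceil n^{\rho/(2s)}\rceil$ gives the bound $C\{(rT)^{-1/2}+T^{-\rho}\}$ for all $d$ and $m$.
\end{theorem}

The statistic does not use $r$ or $M$. The choice $\ell=1$, $L=n$ does not use $s$ either, and has error $O(T^{-\min\{2s,1/2\}})$ uniformly in $d$.

For the converse, let $\mathcal G(d,r,s,M)$ be the class of $d$-variate Gaussian series that satisfy Assumption \ref{a:2} with $g=f$.

\begin{theorem}\label{t:lower}
For every $s>0$ there is $c=c(a,b,s)>0$ such that, for all $M\ge1$, $T\ge8$ and integers $1\le r\le d$,
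\[
\inf_{\check R}\ \sup_{\mathcal G(d,r,s,M)}E|\check R-R|\ge c\,\{(rT)^{-1/2}+T^{-\rho}\}.
\]
The infimum is over all estimators based on $Y_1,\dots,Y_T$.
\end{theorem}

The two theorems determine the minimax rate. For $s>1/4$ it improves with the effective rank until $r\asymp T^{(4s-1)/(4s+1)}$, and stays at $T^{-4s/(4s+1)}$ from then on.

We turn to the limit distribution. The law of the series, and with it $d$, $m$, $r$ and $R$, may now depend on $T$ in any way. The constants $s$, $M$ and $B_k$ are fixed. With $w=1_{(a,b)}-R$, define
\begin{equation}\label{e:sigma}
\Lambda=\frac1{2Q}\sum_{j=1}^4\int_0^\pi w\,J_j^*fJ_j\,d\lambda,\qquad
\tau_T^2=\Big(\frac{2\pi}{nQ}\Big)^2\int_0^\pi w^2P(\lambda,\lambda)\|f\|_F^4\,d\lambda,
\end{equation}
and $\sigma_T^2=\Var\Lambda+\tau_T^2$.

\begin{assumption}\label{a:3}
(a) $s>1/4$, $L/n\to0$ and $L/n^{2/(4s+1)}\to\infty$.

(b) For a fixed $c_0>0$ we have $c_0\le R\le1-c_0$, and at least one of the following holds: $\sigma_T^2\ge c_0/(rT)$, or $\Var(\eps^\top U\eps)\ge c_0\|U\|_F^2$ for all finitely supported real symmetric $U$.
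\end{assumption}

The last condition holds for Gaussian series. More generally, it holds when the entries of $\eps$ are independent and standardized, with $\Var(\eps_\alpha^2)$ bounded away from zero.

\begin{theorem}\label{t:clt}
Let Assumption \ref{a:1} hold for every $p$, and let Assumptions \ref{a:2} and \ref{a:3} hold. Then $\tau_T^2\asymp L/T^2$, $\Var\Lambda=O(1/(rT))$, and
\[
(\widetilde R-R)/\sigma_T\xrightarrow{D}N(0,1)\qquad\text{as }T\to\infty .
\]
For Gaussian series, $\sigma_T^2\sim 8\pi T^{-1}Q^{-2}\int_0^\pi w^2\tr(f^4)\,d\lambda+\tau_T^2$.
\end{theorem}

Confidence limits need no estimate of $\sigma_T$. Fix $q\ge2$ and cut the epoch into $q$ consecutive segments of length $4n$, now with $n=\lfloor T/(4q)\rfloor$. Compute $\widetilde R$ on each segment, and let $\bar R$ and $V^2$ be the sample mean and sample variance of the $q$ values.

\begin{theorem}\label{t:ci}
Let the conditions of Theorem \ref{t:clt} hold for a segment. Suppose that $\eps$ is Gaussian, or that
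\begin{equation}\label{e:short}
\sum_h|h|^{1/2}\|A_h\|_{\op}\le MQ^{1/4},\qquad
\sup_\alpha\sum_{\beta,\gamma,\delta}|t_\alpha-t_\beta|^2\,|\kappa(\alpha,\beta,\gamma,\delta)|\le M,
\end{equation}
where $t_\alpha$ is the time component of $\alpha$. Then $\sqrt q\,(\bar R-R)/V$ converges in law to Student's $t_{q-1}$, and $V=O_P\{(rT)^{-1/2}+\sqrt L/T\}$. For two independent epochs of any dimensions that satisfy these conditions, the same $t_{q-1}$ limit holds for the $q$ segmentwise differences, centred at the difference of the two FS-ratios.
\end{theorem}

The usual $t$-interval thus has asymptotically exact coverage. Its length exceeds the minimax rate by a factor that may diverge as slowly as one likes. Condition \eqref{e:short} holds in the setting of Remark 2.2(a).

\section{Concluding remarks}\label{s:conc}

The FS-ratio can be estimated at the rate $(rT)^{-1/2}+T^{-\rho}$ in every dimension, and at no faster rate. The Gaussian limit and the intervals allow formal comparison of independent epochs whose dimensions are unequal and arbitrarily large. These results concern $\widetilde R$; by Example 2.1 they are false for $\widehat R$.

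Some questions remain. The optimal $L$ depends on $s$, and we have not studied a data-driven choice. The limit theorems use cumulants of all orders, while the risk bound uses eight moments, and neither requirement is claimed to be minimal. The paper is theoretical, and finite-sample performance on field potential data has yet to be examined.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Arratia, R. and Tavar\'e, S. (1992). The cycle structure of random permutations. \emph{Ann. Probab.} 20, 1567--1591.
\item Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\item Chang, J., Jiang, Q., McElroy, T. S. and Shao, X. (2022). Statistical inference for high-dimensional spectral density matrix. arXiv:2212.13686.
\item Chen, S. X., Zhang, L.-X. and Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices. \emph{J. Amer. Statist. Assoc.} 105, 810--819.
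\item Elimelech, D. and Huleihel, W. (2023). Phase transitions in the detection of correlated databases. arXiv:2302.03380.
\item Giraitis, L. and Surgailis, D. (1986). Multivariate Appell polynomials and the central limit theorem. In \emph{Dependence in Probability and Statistics}, 21--71. Birkh\"auser.
\item Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 453--468.
\item K, Z. and Nazer, B. (2022). Detecting correlated Gaussian databases. arXiv:2206.12011.
\item Krampe, J. and Paparoditis, E. (2022). Frequency domain statistical inference for high-dimensional time series. arXiv:2206.02250.
\item Laurent, B. (1996). Efficient estimation of integral functionals of a density. \emph{Ann. Statist.} 24, 659--681.
\item McElroy, T. S. and Roy, A. (2022). Model identification via total Frobenius norm of multivariate spectra. \emph{J. R. Stat. Soc. B} 84, 473--495.
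\item Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.} 262, 2272--2288.
\item Strichartz, R. S. (1967). Multipliers on fractional Sobolev spaces. \emph{J. Math. Mech.} 16, 1031--1060.
\item Sundararajan, R. R., Frostig, R. D. and Ombao, H. (2019). Modeling spectral properties in stationary processes of varying dimensions with applications to brain local field potential signals. arXiv:1911.12295. Journal version: \emph{Entropy} 22 (2020), 1375.
\item Taniguchi, M., Puri, M. L. and Kondo, M. (1996). Nonparametric approach for non-Gaussian vector stationary processes. \emph{J. Multivariate Anal.} 56, 259--283.
\item van Delft, A. and Dette, H. (2022). Pivotal tests for relevant differences in the second order dynamics of functional time series. \emph{Bernoulli} 28. arXiv:2004.04724.
\item van Delft, A. and Dette, H. (2024). A general framework to quantify deviations from structural assumptions in the analysis of nonstationary function-valued processes. \emph{Ann. Statist.} 52. arXiv:2208.10158.
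\item Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. \emph{Ann. Statist.} 48, 2728--2758.
\item Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.
\item Wu, Y., Xu, J. and Yu, S. H. (2020). Testing correlation of unlabeled random graphs. arXiv:2008.10097.
\end{list}}

\section*{Appendix: Proofs}

Both $R$ and $\widetilde R$ are scale invariant, so outside the proof of Theorem \ref{t:lower} we rescale $A$ to make $Q=1$. Constants in $\lesssim$ and $O(\cdot)$ never depend on $d,m,r,n$ or $L$. Integrals without limits run over $[-\pi,\pi]$. We write $\|\cdot\|_2$ for the $L^2$ norm in the frequency variables, and $\|u\|_{H^s}^2=\sum_h(1+|h|)^{2s}\|u_h\|_F^2$. Matrices and tensors carry the Frobenius norm unless stated otherwise. We assume $n^{\rho/(2s)}\le L\le n$.

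Let $|w|\le1$, and extend $w$ evenly. Put $K(\lambda,\mu)=w(\lambda)P(\lambda,\mu)$ on $(0,\pi)^2$, and $K=0$ on the rest of $[-\pi,\pi]^2$. Since $w$ commutes with $P$, the kernel $K$ is symmetric and acts as a contraction on $L^2$. Moreover,
\begin{equation}\label{e:K}
|K(\lambda,\mu)|\lesssim L\,1_{|\lambda-\mu|\le\pi/L},\qquad \int_0^\pi P(\lambda,\mu)^2d\mu=P(\lambda,\lambda)\asymp L .
\end{equation}
In particular $|K|$ and $K^2/L$ have bounded marginals. On $(0,\pi)$ we have
\begin{equation}\label{e:approx}
\|u-Pu\|_2\lesssim L^{-s}\|u\|_{H^s}\le n^{-\rho/2}\|u\|_{H^s}.
\end{equation}
Indeed, if $v$ is the part of $u$ with frequencies $|h|\le L$, then $\|u-v\|_2\lesssim L^{-s}\|u\|_{H^s}$, and Taylor's formula on each cell gives $\|v-Pv\|_2\lesssim L^{-\ell}\|v^{(\ell)}\|_2\lesssim L^{-s}\|u\|_{H^s}$.

Define $[u]_n^2=\sum_h\min(|h|/n,1)\|u_h\|_F^2$, so that $[u]_n^2\le n^{-\rho}\|u\|^2_{H^{\rho/2}}$. Multiplication by the indicator of an interval is bounded on $H^{\sigma}$ for $0\le\sigma<1/2$ (Strichartz, 1967). We apply this entry by entry with $\sigma=\rho/2\le s$ and obtain
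\begin{equation}\label{e:edge}
[f]_n^2+[wf]_n^2\lesssim n^{-\rho}.
\end{equation}

Let $C_{jk}(\lambda,\mu)=EJ_j(\lambda)J_k(\mu)^*$ and $H(\lambda)=n^{-1}\sum_{t=1}^ne^{-it\lambda}$. Recall that $\|H\|_2^2=2\pi/n$ and $\|H\|_1\lesssim(\log n)/n$. The function $f^{(n)}(\lambda)=C_{jj}(\lambda,\lambda)$ is the Fej\'er mean of $f$, with coefficients $(1-|h|/n)_+f_h$.

\begin{lemma}\label{l:cov}
For all blocks $j,k$,
\begin{gather}
\sup_\lambda\int\|C_{jk}(\lambda,\mu)\|_F^2\,d\mu\lesssim n^{-1},\label{e:c1}\\
\iint\|C_{jk}(\lambda,\mu)-1_{j=k}f(\lambda)H(\lambda-\mu)\|_F^2\,d\lambda\,d\mu\lesssim n^{-1-\rho},\label{e:c2}\\
\int\|C_{jk}(\lambda,\lambda)-1_{j=k}f(\lambda)\|_F^2\,d\lambda\lesssim n^{-\rho}.\label{e:c3}
\end{gather}
\end{lemma}

\begin{proof}
By Parseval's identity, used twice, the integral in \eqref{e:c1} is at most
\[
\frac1n\sum_{u\in\mathbb Z}\|EJ_j(\lambda)Y_u^\top\|_F^2=\int\|f(\omega)\|_F^2|H(\lambda-\omega)|^2d\omega\lesssim\frac1n .
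\]
The left side of \eqref{e:c2} equals $(2\pi/n)^2\sum\|f_{t-u}\|_F^2$. Here $u$ runs over block $k$, while $t$ runs over block $j$ if $j\ne k$, and over the complement of block $k$ in $\mathbb Z$ if $j=k$. In either case the lag $h$ occurs at most $\min(|h|,n)$ times, so \eqref{e:edge} applies. The same count shows that the Fourier coefficient in \eqref{e:c3} that contains $f_h$ has norm at most $\min(|h|/n,1)\|f_h\|_F$.
\end{proof}

Write $Y=\bA\eps$, where $\bA=(A_{t-u})_{t,u}$ has block rows $\bA_t$. Then $J_j(\lambda)=X_j(\lambda)\eps$ for a matrix $X_j(\lambda)$ with $d$ square-summable rows. Let $e_\alpha$ be the coordinate vectors, and put
\[
\theta=M/\sqrt r\le M,\qquad \nu_\alpha=\max_{j\le4}\Big(\int|X_j(\lambda)e_\alpha|^4d\lambda\Big)^{1/4}.
\]

\begin{lemma}\label{l:X}
For all vectors $u$ and matrices $U$,
\begin{gather}
\|X_j(\lambda)\|_{\op}^2\le\theta,\qquad \|X_ju\|_2^2\lesssim\theta|u|^2/n,\label{e:x1}\\
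\iint|\tr\{X_j(\lambda)UX_k(\mu)^\top\}|^2d\lambda\,d\mu\lesssim\|U\|_F^2/n^2,\label{e:x2}\\
\sum_\alpha\nu_\alpha^4\lesssim(\log n)^2/n .\label{e:x3}
\end{gather}
Also, \eqref{e:c1} holds with $X_j(\lambda)X_k(\mu)^*$ in place of $C_{jk}(\lambda,\mu)$.
\end{lemma}

\begin{proof}
The matrix $X_j(\lambda)X_k(\mu)^*$ is $C_{jk}(\lambda,\mu)$ computed for the spectrum $g$. This gives the last claim and, since $X_jX_j^*$ is a Fej\'er mean of $g$, the first bound. Next, $\|X_ju\|_2^2\le|\bA u|^2/n$ and $\|\bA\|_{\op}^2\le2\pi\theta$.

The left side of \eqref{e:x2} is at most $n^{-2}\sum_{t,u}|\langle U,\bA_t^\top\bA_u\rangle|^2$. The Gram matrix of the family $\{\bA_t^\top\bA_u\}$ has entries $(2\pi)^2\tr(g_{t-t'}g_{u'-u})$. It is a convolution operator on $\mathbb Z^2$ whose symbol is bounded by $(2\pi)^2\sup\|g\|_F^2\lesssim1$. This proves \eqref{e:x2}.

Let $z_k(\omega)$ be the Euclidean norm of the $k$th column of $A(\omega)$. As the time $u$ varies, the vectors $X_j(\lambda)e_{(u,k)}$ are, up to a constant factor, the Fourier coefficients of that column multiplied by $\sqrt n\,H(\lambda-\omega)$. Bounding a sum of fourth powers by the largest square times the sum of squares, we get
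\[
\sum_u|X_j(\lambda)e_{(u,k)}|^4\lesssim n^2\,(z_k*|H|)^2(\lambda)\,(z_k^2*|H|^2)(\lambda).
\]
By the inequalities of H\"older and Young, the integral of the right side is at most $n^2\|H\|_1^2\|H\|_2^2\int z_k^4$. Finally, $\sum_kz_k^4\le\|A^*A\|_F^2\lesssim1$.
\end{proof}

Expanding $|D|^2$ gives $S(w)=\sum\Psi(\alpha,\beta,\gamma,\delta)\eps_\alpha\eps_\beta\eps_\gamma\eps_\delta$, with
\begin{equation}\label{e:Psi}
\Psi(\alpha,\beta,\gamma,\delta)=\frac12\sum_{j,j'\in\{1,3\}}\pm\iint K(\lambda,\mu)\,(x^\top y)_{\alpha\beta}\,(x'^\top y')_{\gamma\delta}\,d\lambda\,d\mu .
\end{equation}
Here $x=X_j(\lambda)$, $y=X_{j+1}(-\mu)$, $x'=X_{j'}(-\lambda)$, $y'=X_{j'+1}(\mu)$, and the sign is $+$ exactly when $j=j'$. Splitting the index positions of a tensor $Z$ into two nonempty groups turns it into a matrix. Let $\|Z\|_*$ be the largest operator norm of these matrices.

We shall use the following inequality twice. Let $u_1,\dots,u_4\ge0$ be functions of two variables. Evaluate each with first argument $\lambda$ or $\mu$ and second argument $\lambda'$ or $\mu'$, so that each of the four variables is used twice. If $\sup_\lambda\int u_i(\lambda,\lambda')^2d\lambda'\lesssim1/n$ for $i=1,2,3$, then
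\begin{equation}\label{e:four}
\int|K(\lambda,\mu)K(\lambda',\mu')|\,u_1u_2u_3u_4\;d\lambda\,d\mu\,d\lambda'd\mu'\lesssim Ln^{-3/2}\|u_4\|_2 .
\end{equation}
To see this, use $|K(\lambda',\mu')|\lesssim L$, apply Cauchy--Schwarz in $\lambda'$ and in $\mu'$, and then use the bounded marginals of $|K|$.

\begin{lemma}\label{l:Psi}
We have $\|\Psi\|_F\lesssim\sqrt L/n$, $\|\Psi\|_*\lesssim1/n$ and $|\Psi(\alpha,\beta,\gamma,\delta)|\lesssim\nu_\alpha\nu_\beta\nu_\gamma\nu_\delta$. If any two positions of $\Psi$ are fixed at values $\alpha,\alpha'$, the remaining matrix has Frobenius norm $\lesssim\nu_\alpha\nu_{\alpha'}/\sqrt n$.
\end{lemma}

\begin{proof}
It suffices to treat one integral in \eqref{e:Psi}, which we again call $\Psi$. Its squared norm is bounded by the left side of \eqref{e:four}, with factors such as $\|X_j(\lambda)X_j(\lambda')^*\|_F$. By Lemma \ref{l:X} it is $O(L/n^2)$. The bound on entries is H\"older's inequality for the measure $|K|\,d\lambda\,d\mu$.

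Now test $\Psi$ against tensors $U,V,u,Z$ of unit norm, with subscripts showing their positions. By \eqref{e:x1} and \eqref{e:x2},
\begin{align*}
|\langle\Psi,U_{\alpha\beta}V_{\gamma\delta}\rangle|&=\Big|\iint K\tr(xUy^\top)\tr(x'Vy'^\top)\Big|\lesssim n^{-1}\|K\tr(xUy^\top)\|_2,\\
|\langle\Psi,U_{\alpha\delta}V_{\beta\gamma}\rangle|&=\Big|\iint K\,\langle xUy'^\top,yVx'^\top\rangle\Big|\lesssim n^{-1}\|K\,xUy'^\top\|_2,\\
|\langle\Psi,U_{\alpha\gamma}V_{\beta\delta}\rangle|&=\Big|\iint K\,\langle xUx'^\top,yVy'^\top\rangle\Big|\lesssim n^{-1/2}\|xUx'^\top\|_2,\\
|\langle\Psi,u_\alpha Z_{\beta\gamma\delta}\rangle|&=\Big|\iint K\sum_\beta(y^\top xu)_\beta\tr(x'Z_{\beta\cdot\cdot}\,y'^\top)\Big|\lesssim n^{-1}\|K\,y^\top xu\|_2,
\end{align*}
where $\langle\cdot,\cdot\rangle$ is the bilinear entrywise pairing. By \eqref{e:K}, \eqref{e:x1} and \eqref{e:x2}, the right sides are at most constants times $L/n^2$, $L/n^2$, $1/n$ and $\sqrt L\,n^{-3/2}$. All are $O(1/n)$, and every other splitting has one of these forms.

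For the last claim take $U=e_\alpha e_{\alpha'}^\top$ in the first three lines. By H\"older's inequality the first two right sides are $O(\sqrt L\,\nu_\alpha\nu_{\alpha'}/n)$, and the third is $O(\nu_\alpha\nu_{\alpha'}/\sqrt n)$.
\end{proof}

For a tensor $Z$ of order $k\ge1$, let $W(Z)=\sum Z(\alpha_1,\dots,\alpha_k)\,{:}\eps_{\alpha_1}\cdots\eps_{\alpha_k}{:}$ be the associated Wick (Appell) polynomial, which has mean zero. We use two standard identities (Giraitis and Surgailis, 1986).
\begin{itemize}
\item A product of variables is the sum, over all subsets of its factors, of the Wick product of the subset times the expectation of the product of the other factors.
\item The joint cumulant of $W(Z_1),\dots,W(Z_k)$ is a sum over the partitions of all index positions that connect $Z_1,\dots,Z_k$ and have no part inside a single $Z_i$. Each term is the full contraction of the $Z_i$ with one cumulant tensor $\kappa$ for each part.
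\end{itemize}
Every splitting of $|\kappa|$ has bounded row and column sums, so Schur's test gives $\|\kappa\|_*\lesssim1$. In particular $u\mapsto u^\top\eps$ is continuous from $\ell^2$ to $L^p$ for even $p$. The identities therefore extend to finite sums of products of square-summable vectors, such as $\Psi$.

\begin{lemma}\label{l:wick}
Let all tensors below have order at most four.
\begin{itemize}
\item[(i)] Each term of $\Cov\{W(Z),W(Z')\}$ is $O(\|Z\|_F\|Z'\|_F)$.
\item[(ii)] A term of $\Cov\{W(\Psi),W(Z)\}$ in which some part contains two positions of $\Psi$ is $O(\|Z\|_F\,n^{-1}\log n)$.
\item[(iii)] Let $k\ge3$ and $p\ge4k$. If $Z_1,\dots,Z_k$ have order at least two, $\|Z_i\|_F\le1$ and $\|Z_i\|_*\le\zeta\le1$, then the joint cumulant of the $W(Z_i)$ is $O(\zeta)$, with a constant depending on $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Given a partition, let $\Pi$ be the product of the $|\kappa|$ over its parts, viewed as a matrix from the indices of the first tensor to those of the second. Every part meets both tensors, so $\Pi$ has bounded row and column sums. By Cauchy--Schwarz the squared modulus of the term is at most $(\sum\Pi|Z|^2)(\sum\Pi|Z'|^2)$, which gives (i).

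For (ii), let $\bar\kappa(\alpha,\alpha')$ be the sum of $|\kappa|$ over all indices of the given part except the two that belong to $\Psi$. The row sums of $\Pi$ are $O(\bar\kappa(\alpha,\alpha'))$. Lemma \ref{l:Psi} and \eqref{e:x3} give
\[
\sum\Pi|\Psi|^2\lesssim\frac1n\sum_{\alpha,\alpha'}\bar\kappa(\alpha,\alpha')\nu_\alpha^2\nu_{\alpha'}^2\lesssim\frac1n\sum_\alpha\nu_\alpha^4\lesssim\frac{(\log n)^2}{n^2}.
\]

For (iii), first suppose that the partition has one part. Bound the entries of $Z_3,\dots,Z_k$ by $\zeta$, sum $|\kappa|$ over their indices, and argue as in (i).

If there are several parts, we write the contraction as a product of operators, as in Mingo and Speicher (2012). Arrange the $Z_i$ and the cumulant tensors in a list. Each member maps the indices it shares with earlier members to those it shares with later ones, and acts as the identity on the other open indices. Its norm is at most its Frobenius norm, and at most its $\|\cdot\|_*$ norm if both groups of indices are nonempty. Every part meets at least two of the $Z_i$, so it can be placed between them and contributes $O(1)$.

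It remains to gain a factor $\zeta$. There are distinct parts $E,E'$ and distinct $i,j,l$ such that $E$ meets $Z_i,Z_j$ and $E'$ meets $Z_j,Z_l$. This is clear if every part meets all $k\ge3$ tensors. Otherwise, by connectedness, two parts meet a common $Z_j$ but not the same set of tensors. Say $E'$ meets some $Z_l$ that $E$ misses, and take any $Z_i$ with $i\ne j$ that $E$ meets. Choose the list so that $Z_i,E,Z_j,E',Z_l$ occur in this order. Then $Z_j$ contributes at most $\zeta$.
\end{proof}

Define the real symmetric matrix $\Xi=\frac14\sum_{j=1}^4\int w\,X_j^*fX_j\,d\lambda$. For $w=1_{(a,b)}-R$ we have $W(\Xi)=\Lambda-E\Lambda$.

\begin{lemma}\label{l:exp}
We have $\|\Xi\|_F\lesssim(rn)^{-1/2}$, $\|\Xi\|_*\lesssim1/n$, and
\[
S(w)-\int_0^\pi w\|f\|_F^2=W(\Xi)+W(\Psi)+\mathcal E,\qquad (E\mathcal E^2)^{1/2}\lesssim n^{-\rho}.
\]
\end{lemma}

\begin{proof}
By duality and \eqref{e:x1}, for any $d\times d$ matrix function $Z$,
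\begin{equation}\label{e:quad}
\Big\|\int X_j^*ZX_k\,d\lambda\Big\|_F\lesssim\frac{\theta\|Z\|_2}{\sqrt n},\qquad
\Big\|\int X_j^*ZX_k\,d\lambda\Big\|_{\op}\lesssim\frac{\theta\sup\|Z\|_{\op}}n .
\end{equation}
This gives the bounds on $\Xi$. Now expand $S(w)$ in Wick polynomials. The term of order four is $W(\Psi)$, and the term of order three vanishes because $E\eps=0$. By Lemma \ref{l:wick}(i), the terms of orders one and two can be bounded through the Frobenius norms of their coefficients.

\emph{Order two.} One pair of positions in \eqref{e:Psi} is contracted with the covariance of $\eps$. The pairs $(\alpha,\beta)$ and $(\gamma,\delta)$ contribute zero after summation over $j,j'$, because $ED=0$. This is the step that needs the difference in \eqref{e:D}.

The pairs $(\alpha,\gamma)$ and $(\beta,\delta)$ with $j=j'$ give the centred version of
\[
\frac12\sum_{k=1}^4\int_0^\pi J_k^*\,(wPf^{(n)})\,J_k\,d\lambda .
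\]
By \eqref{e:approx} and \eqref{e:c3}, $\|Pf^{(n)}-f\|_2\lesssim n^{-\rho/2}$ on $(0,\pi)$. So by \eqref{e:quad} this term differs from $W(\Xi)$ by $O(n^{-(1+\rho)/2})$ in root mean square. The same pairs with $j\ne j'$ give terms of the form \eqref{e:quad} with $\|Z\|_2\lesssim n^{-\rho/2}$, by \eqref{e:c3}, and these are of the same order.

The pair $(\beta,\gamma)$ gives $\iint K\,x^\top C_{j+1,j'}(-\mu,\lambda)\,y'$. Since $j+1\ne j'$, duality, \eqref{e:x1} and \eqref{e:c2} bound its norm by a constant times $(L/n)\,n^{-(1+\rho)/2}$. The pair $(\alpha,\delta)$ is treated in the same way.

\emph{Order one.} Contract $(\beta,\gamma,\delta)$ with the third cumulant and test against a unit vector $u$. Apply H\"older's inequality with exponents $2,4,4$, first for the measure $|\kappa|$ and then for $|K|$. The result is at most a constant times
\[
\iint|K|\,|y^\top xu|\Big(\sum_\gamma|x'e_\gamma|^4\Big)^{1/4}\Big(\sum_\delta|y'e_\delta|^4\Big)^{1/4}\lesssim\frac1{\sqrt n}\Big(\sum_\alpha\nu_\alpha^4\Big)^{1/2}\lesssim\frac{\log n}n .
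\]
The other three choices of the free position are alike.

\emph{Order zero.} The fourth cumulant contributes at most a constant times $\sum|\kappa|\nu_\alpha\nu_\beta\nu_\gamma\nu_\delta\lesssim(\log n)^2/n$. The pairing $(\alpha\beta)(\gamma\delta)$ contributes zero. The pairing $(\alpha\delta)(\beta\gamma)$ contributes $O(Ln^{-1-\rho})$ by \eqref{e:c2}. The pairing $(\alpha\gamma)(\beta\delta)$ contributes $O(n^{-\rho})$ for $j\ne j'$, by \eqref{e:c3}. Its two terms with $j=j'$ add up to
\[
\iint K\tr\{f^{(n)}(\lambda)f^{(n)}(\mu)\}=\int_0^\pi w\|f^{(n)}\|_F^2-\int_0^\pi w\|f^{(n)}-Pf^{(n)}\|_F^2 .
\]
The last integral is $O(n^{-\rho})$ by \eqref{e:approx}. By evenness, Parseval's identity and \eqref{e:edge},
\[
\Big|\int_0^\pi w\big(\|f^{(n)}\|_F^2-\|f\|_F^2\big)\Big|\lesssim[wf]_n[f]_n+[f]_n^2\lesssim n^{-\rho}.
\]
Since $\rho<1$ and $L\le n$, all the errors are $O(n^{-\rho})$.
\end{proof}

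\begin{proof}[\textbf{Proof of Theorem \ref{t:upper}}]
Let $w=1_{(a,b)}-R$, so that $\int_0^\pi w\|f\|_F^2=0$. If $S(1)\ge1/2$, then $|\widetilde R-R|\le2|S(w)|$. Otherwise $|\widetilde R-R|\le1\le2|S(1)-1|$. By Lemmas \ref{l:Psi}, \ref{l:wick}(i) and \ref{l:exp}, both $S(w)$ and $S(1)-1$ have root mean square $\lesssim(rn)^{-1/2}+\sqrt L/n+n^{-\rho}$. For $L=\lceil n^{\rho/(2s)}\rceil$, the middle term is of order $n^{-\rho}$ if $s\ge1/4$, and equals $n^{-1/2}\le n^{-\rho}$ if $s<1/4$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:lower}}]
Appending zero coordinates changes neither $R$ nor Assumption \ref{a:2}, so we may take $d=r$. The null model is $2\pi f=I_r$, with $R_0=(b-a)/\pi$. Each alternative below has $2\pi f=I_r+u$, where $\int\tr u=0$, $\|u\|_{\op}\le1/2$ and $\|u\|_{H^s}^2\le r$, provided that a constant $c_1$ is small. Then $(2\pi)^2Q\ge\pi r$, and Assumption \ref{a:2} holds with $M=1$.

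We use Le Cam's two-point bound. If all alternatives in a mixture have the same ratio $R_1$, and the mixture has $\chi^2$ divergence at most $1$ from the null, then the minimax risk is at least $|R_1-R_0|/4$. For the densities $p_U$ of $N(0,I+U)$ with $\|U\|_{\op}\le1/2$, Gaussian integration gives
\begin{equation}\label{e:chi}
\int p_Up_{U'}/p_0=\det(I-UU')^{-1/2}.
\end{equation}
For a real even function $\phi$, let $\sT(\phi)=(\phi_{t-u})_{t,u\le T}$. Then $\|\sT(\phi)\|_{\op}\le\sup|\phi|$ and $\|\sT(\phi)\|_F^2\le T\|\phi\|_2^2$.

\emph{The term $(rT)^{-1/2}$.} Choose $\psi(\omega)=\pm\cos(k\omega)$, $k\ge1$, with $\int_a^b\psi>0$. Take $u=\eta\psi I_r$ with $\eta=c_1(rT)^{-1/2}$. Then $R_1-R_0\gtrsim\eta$, and $1+\chi^2\le\exp(rT\eta^2)\le2$ by \eqref{e:chi}.

\emph{The term $T^{-\rho}$ for $s<1/4$.} Let $w_0=1_{(a,b)}-R_0$, and fix an even trigonometric polynomial $\psi$ with $|\psi|\le1$ and $\int_0^\pi w_0\psi^2>0$. Take $u=\phi I_r$, where $\phi=\pm\eta\psi(\omega)\cos(NT\omega)$, $\eta=c_1T^{-s}$, and $N>\deg\psi$ is a large fixed integer chosen before $c_1$. Then $\sT(\phi)=0$, so the sample has the null law. Choose the sign so that $\int_0^\pi w_0\phi\ge0$. Then
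\[
R_1-R_0\gtrsim\int_0^\pi w_0\phi^2=\eta^2\Big\{\frac12\int_0^\pi w_0\psi^2+O(1/N)\Big\}\gtrsim T^{-2s}.
\]

\emph{The term $T^{-\rho}$ for $s\ge1/4$.} In this step let $L=\lceil T^{2/(4s+1)}\rceil$ and $\eta=c_1L^{-s}$, so that
\begin{equation}\label{e:eta}
T^2\eta^4/L\le c_1^4,\qquad T\eta^4\le c_1^4 .
\end{equation}
Fix a smooth $\psi\ne0$ supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. Put
\[
\psi^{l}(\omega)=\psi\Big(L\frac{|\omega|-a}{b-a}-l\Big),\qquad \phi=\eta\sum_{l=0}^{L-1}\xi_l\psi^{l},
\]
where $l$ is a label and the $\xi_l$ are independent uniform signs. Interpolation between integer orders gives $\|\phi\|_{H^s}\lesssim c_1$. The integral $\int_a^b\phi^2\asymp\eta^2$ does not depend on the signs. The $\psi^l$ have disjoint supports, so the Gram matrix $G$ of the matrices $\sT(\psi^l)$ has $\|G\|_{\op}\lesssim T/L$. For an independent copy $\phi'$ it follows that
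\begin{equation}\label{e:mgf}
E\exp\tr\{\sT(\phi)\sT(\phi')\}=E\exp(\eta^2\xi^\top G\xi')\le\exp(\eta^4L\|G\|_{\op}^2/2)\le e^{Cc_1^4}.
\end{equation}

Suppose that $r\ge2$, and let $N=\lfloor r/2\rfloor$. Draw a uniform permutation $\varpi$ of $\{1,\dots,N\}$ and independent copies $\phi^{(1)},\dots,\phi^{(N)}$ of $\phi$. Let $u$ have the entry $\phi^{(i)}$ at $(i,N+\varpi(i))$ and at the transposed position, and zeros elsewhere. Then $R_1=(b-a+\Delta)/(\pi+\Delta)$ with $\Delta=(2N/r)\int_a^b\phi^2$. Hence $R_1-R_0\asymp\eta^2\asymp T^{-\rho}$.

Let $V$ be the block matrix with $\sT(\phi^{(i)})$ in position $(i,\varpi(i))$, and let $V'$ be an independent copy. By \eqref{e:chi}, $1+\chi^2=E\det(I-VV'^\top)^{-1}$. The determinant factors over the cycles of the uniform permutation $\varpi'^{-1}\varpi$. Given the two permutations, the factors are independent. A cycle of length $k$ contributes $\det(I_T-Z)^{-1}$, where $Z$ is a product of $2k$ Toeplitz matrices and $\|Z\|_{\op}\le\eta^{2k}$. Now
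\[
-\log\det(I_T-Z)=\sum_{j\ge1}\frac{\tr Z^j}j\le
\begin{cases}\tr Z+T\eta^4,&k=1,\\ 2T\eta^{2k},&k\ge2.\end{cases}
\]
By \eqref{e:eta} and \eqref{e:mgf}, the conditional mean of the factor is at most $z_k$, where $z_1=e^{(C+1)c_1^4}$ and $z_k=\exp(2c_1^4\eta^{2k-4})$ for $k\ge2$.

The numbers $N_k$ of $k$-cycles satisfy $E\prod_k\binom{N_k}{j_k}=1\{\sum_kkj_k\le N\}\prod_kk^{-j_k}/j_k!$ (see Arratia and Tavar\'e, 1992). Expanding $z_k^{N_k}$ in powers of $z_k-1\ge0$ yields
\[
1+\chi^2\le E\prod_kz_k^{N_k}\le\exp\sum_{k\ge1}\frac{z_k-1}k\le2
\]
for small $c_1$, whatever $N$ is.

If $r=1$, take $u=\phi$. Again $R_1-R_0\asymp\eta^2$, and Jensen's inequality gives $1+\chi^2\le z_1^{1/2}\le2$. Finally, the larger of the two lower bounds is at least half their sum.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:clt}}]
Let $w=1_{(a,b)}-R$. Since $\int_0^\pi|w|\|f\|_F^2=2R(1-R)$, Cauchy--Schwarz and \eqref{e:K} give $\tau_T^2\asymp L/n^2$. By Assumption \ref{a:3}(a), each of $n^{-\rho}$, $n^{-(1+\rho)/2}$ and $n^{-1}\log n$ is $o(\tau_T)$. Lemmas \ref{l:wick}(i) and \ref{l:exp} give $\Var\Lambda\lesssim1/(rn)$, and either alternative in Assumption \ref{a:3}(b) gives $\|\Xi\|_F\lesssim\sigma_T$.

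We have $S(1)\to1$ and $S(w)\to0$ in probability, so $\widetilde R-R=S(w)/S(1)$ with probability tending to one. By Lemma \ref{l:exp} it suffices to treat $\{W(\Xi)+W(\Psi)\}/\sigma_T$. Both tensors have Frobenius norm $O(\sigma_T)$ and $\|\cdot\|_*$ norm $O(\sigma_T/\sqrt L)$. By Lemma \ref{l:wick}(iii), all cumulants of order at least three tend to zero. Every partition in $\Cov\{W(\Psi),W(\Xi)\}$ has at most two parts, so Lemma \ref{l:wick}(ii) shows that this covariance is $o(\sigma_T^2)$. The normal limit thus follows by the method of moments once we show that
\begin{equation}\label{e:var}
\Var W(\Psi)=\tau_T^2+o(L/n^2).
\end{equation}

By Lemma \ref{l:wick}(ii), only partitions into four pairs matter in \eqref{e:var}. Each gives an integral of $K(\lambda,\mu)K(\lambda',\mu')$ times a product of traces formed from four matrices $C_{jk}$ or their transposes. Every trace has at least two factors, so the product is bounded by the product of the four Frobenius norms. Replace the $C_{jk}$, one at a time, by their approximations in \eqref{e:c2}. These also satisfy \eqref{e:c1}, so by \eqref{e:four} the total error is $O(Ln^{-2-\rho/2})$.

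After the replacement, only transforms from the same block are paired. The variables $\lambda,\lambda'$ belong to odd blocks and $\mu,\mu'$ to even blocks. Each remaining product of traces is therefore a bounded function $\chi(\lambda,\mu)$ times $|H(\lambda\mp\lambda')|^2|H(\mu\mp\mu')|^2$, with the two signs chosen separately. Let $K_n$ be the convolution of $K$, in both variables, with the Fej\'er kernel $n|H|^2/(2\pi)$. The term equals
\[
(2\pi/n)^2\iint K(\lambda,\mu)\,\chi(\lambda,\mu)\,K_n(\pm\lambda,\pm\mu)\,d\lambda\,d\mu .
\]
The kernel $K$ is supported on $3L$ squares of side $\asymp1/L$, inside which it is $O(L)$ and has gradient $O(L^2)$. Hence $\|K(\cdot+v)-K\|_2^2\lesssim L\min(1,L|v|)$ for $v\in\mathbb R^2$. As $L=o(n)$, this gives $\|K_n-K\|_2^2=o(L)$, and we may replace $K_n$ by $K$.

Since $K$ is supported in $(0,\pi)^2$, only the signs $(+,+)$ survive. There are four such terms, one for each $(j,j')$. Each has coefficient $1/4$ and $\chi=[\tr\{f(\lambda)f(\mu)\}]^2$. Now $|\chi-\|f(\lambda)\|_F^4|\lesssim\|f(\lambda)-f(\mu)\|_F$, and
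\[
\iint K^2\|f(\lambda)-f(\mu)\|_F\lesssim L\sup_{|v|\le\pi/L}\|f(\cdot+v)-f\|_2\lesssim L^{1-\min(s,1)}.
\]
Together with $\int K^2d\mu=w^2P(\lambda,\lambda)$, this proves \eqref{e:var}.

It remains to evaluate $\Var\Lambda$. Let $F=(f_{t-u})$ and $\Phi=((wf)_{t-u})$, which are operators on $\ell^2(\mathbb Z;\mathbb R^d)$ of norm $O(1)$. Let $E_j$ be the projection onto the times of block $j$. Then $\Lambda=(4n)^{-1}\sum_jY^\top E_j\Phi E_jY$. Apart from the fourth cumulant term, which vanishes for Gaussian series, its variance is
\begin{equation}\label{e:pair}
\frac{\pi^2}{2n^2}\sum_{j,k}\tr(E_j\Phi E_jFE_k\Phi E_kFE_j).
\end{equation}
By \eqref{e:edge}, the commutators of $E_j$ with $F$ and $\Phi$ have squared Frobenius norm $O(n^{1-\rho})$. By the product rule, so do its commutators with products of boundedly many factors $F,\Phi,E_j$. A trace with $j\ne k$ is thus $O(\|E_jFE_k\|_F^2)=O(n^{1-\rho})$. For $j=k$, deleting an inner $E_j$ changes the trace by $\tr\{E_jZ(I-E_j)Z'E_j\}=O(n^{1-\rho})$, where $Z,Z'$ are such products. After three deletions the trace is $(n/\pi)\int_0^\pi w^2\tr(f^4)$. So \eqref{e:pair} equals $(2\pi/n)\int_0^\pi w^2\tr(f^4)+O(n^{-1-\rho})$, and the error is $o(\tau_T^2)$.
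\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:ci}}]
Let $\Xi^i$ and $\Psi^i$ be the tensors of segment $i$. By shift invariance all segments have the same $\sigma_T$. We show that the $q$ errors, divided by $\sigma_T$, converge jointly to independent standard normal variables. Lemma \ref{l:wick}(iii) covers the joint cumulants of order at least three, so it suffices to show that the covariances between segments $i\ne i'$ are $o(\sigma_T^2)$.

For $W(\Psi^i)$ and $W(\Xi^{i'})$ this is Lemma \ref{l:wick}(ii). For $W(\Psi^i)$ and $W(\Psi^{i'})$, repeat the proof of \eqref{e:var}. The two segments share no block, so all approximations from \eqref{e:c2} vanish. For $W(\Xi^i)$ and $W(\Xi^{i'})$, the pairings give terms of \eqref{e:pair} with $j\ne k$, which are $O(n^{-1-\rho})$. Only the fourth cumulant term
\[
\sum\kappa(\alpha,\beta,\gamma,\delta)\,\Xi^i(\alpha,\beta)\,\Xi^{i'}(\gamma,\delta)
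\]
remains. It vanishes for Gaussian $\eps$, so assume \eqref{e:short}.

The matrix $\Xi^i$ is a sum of four matrices $\Xi_j=(4n)^{-1}\bA^\top E_j\Phi E_j\bA$. Let $E_j'$ be the projection onto the entries of $\eps$ with time in block $j$. The part of $\Phi E_j\bA(I-E_j')$ that involves $A_h$ has at most $|h|$ nonzero block columns, each of Frobenius norm $O(\|A_h\|_{\op})$. Hence $\|\Xi_j(I-E_j')\|_F\lesssim1/n$. By Lemma \ref{l:wick}(i), replacing every $\Xi_j$ by $E_j'\Xi_jE_j'$ changes the cumulant term by $O(\sigma_T/n)=o(\sigma_T^2)$.

Now $\alpha,\beta$ lie in segment $i$ and $\gamma,\delta$ in segment $i'$. Put $v_\alpha=|\bA e_\alpha|$, so that $|\Xi_j(\alpha,\beta)|\lesssim v_\alpha v_\beta/n$. The number $v_\alpha$ depends only on the coordinate of $\alpha$, and by Jensen's inequality the sum of $v_\alpha^4$ over the $m$ coordinates is $\lesssim\int\|A^*A\|_F^2\lesssim1$. The cumulant term is at most a constant times
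\[
n^{-2}\sum|\kappa(\alpha,\beta,\gamma,\delta)|\,(v_\alpha^4+v_\beta^4+v_\gamma^4+v_\delta^4).
\]
If one index is fixed at time distance $z\ge1$ from the other segment, the sum of $|\kappa|$ over the other three is at most $M/z^2$ by \eqref{e:short}. The display is therefore $O(n^{-2})=o(\sigma_T^2)$.

This proves joint convergence. The $t_{q-1}$ limit and $V=O_P(\sigma_T)$ follow by continuous mapping. For two independent epochs with scales $\sigma_T$ and $\sigma_T'$, divide the centred differences by $(\sigma_T^2+\sigma_T'^2)^{1/2}$. Along every subsequence on which $\sigma_T/\sigma_T'$ converges in $[0,\infty]$, they tend to $q$ independent standard normal variables. They therefore do so along the whole sequence, and the same conclusion follows.
\end{proof}

\end{document}
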